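\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Certifying the Polynomial Safety Layer by Expanding One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety layer of finite depth should return a feasible point and say how far that point can be
from the exact projection. Findeisen, Hirt, Nguyen, Zhang and Alsmeier proved both guarantees for
a polynomial penalty iteration on an ellipsoid. Their error bound comes from Hessian estimates
for the penalized objective, the descent lemma and strong convexity. We prove the same theorem,
with the same hypotheses and constants, without these tools and without the penalized objective
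itself. The obtuse-angle property of the projection removes the network proposal from the error,
and it remains to expand one square. The only scalar estimate is the comparison of a geometric
sum with its first and last terms. The same computation gives a smaller error bound and permits
step sizes at which the Hessian estimate fails.
\end{abstract}

\noindent\textbf{Keywords:} safety filters, projection onto an ellipsoid, polynomial penalty
iteration, finite-depth error bounds

\section{Introduction}
A learned controller can propose a command that violates a safety constraint, and a safety filter
must then replace it~\citep{hsu2024}. If the filter is an iteration with a fixed number of steps,
convergence in the limit is not enough. The last iterate is the one that is applied, so it must be
feasible, and its distance to the best correction should be known.

We consider the projection onto an ellipsoid, approximated by the polynomial safety layer of
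\citet{findeisen2026}. Their Theorem~1 states that an explicit choice of coefficients keeps all
iterates feasible and that a scalar recursion bounds their squared distance to the projection.
We give a simpler proof of this theorem.

The iteration is due to \citet{schlor2025}, who designed it for encrypted optimization with a
convex quadratic objective. Under a different condition on the penalty weight, they prove
invariance of the ellipsoid and convergence of the objective values. Their convergence proof uses
a Hessian bound together with descent and summability lemmas. \citet{findeisen2026} obtain
feasibility from a norm estimate. For the error they apply the function-value analysis of gradient
descent on smooth, strongly convex functions (see, e.g., \citealp{bubeck2015}). To our knowledge,
theirs is the only earlier proof of the theorem. Other layers with feasible outputs, such as those
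of \citet{rayen} and \citet{oh2026}, use different maps.

For feasibility we keep the norm estimate of \citet{findeisen2026} and finish it with Bernoulli's
inequality in place of their monotonicity argument. The main simplification is in the error bound.
Since the new iterate is feasible, it is its own projection. We can therefore compare it with the
solution as one does for the gradient projection method of \citet{goldstein1964} and
\citet{levitin1966}. This comparison is classical. Our observation is that here it cancels the
proposal exactly and leaves a square that can be bounded directly.

Section~\ref{sec:certificate} states the theorem and proves it. Section~\ref{sec:comparison}
compares the proof with the original one.

\section{Feasibility and error guarantees from a direct expansion}\label{sec:certificate}
Let \(M\) be a symmetric positive definite matrix with extreme eigenvalues
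\(0<\lambda_-\le\lambda_+\). For a center \(v\), put \(g(u)=(u-v)^\top M(u-v)\) and
\(\mathcal C=\{u:g(u)\le1\}\). We write \(z\) for the network proposal, which can be any vector,
and \(u^\star\) for the point of \(\mathcal C\) nearest to \(z\) in the Euclidean norm
\(\|\cdot\|\).

\subsection{The iteration and two elementary inequalities}
Fix a penalty weight \(m\ge0\), integer exponents \(k_\ell\ge1\) and step sizes \(\gamma_\ell\).
With the convention \(0^0=1\), the layer computes
\begin{equation}
 u^{(0)}=v,\qquad
 u^{(\ell+1)}=u^{(\ell)}-\gamma_\ell
 \big[u^{(\ell)}-z+2m\,g(u^{(\ell)})^{k_\ell-1}M(u^{(\ell)}-v)\big].
 \label{eq:filter}
\end{equation}
We need two standard facts. The first is the obtuse-angle property of the projection,
\begin{equation}
 (z-u^\star)^\top(y-u^\star)\le0\qquad\text{for all }y\in\mathcal C.
 \label{eq:angle}
\end{equation}
If it failed, a short move from \(u^\star\) toward \(y\) would stay in the convex set
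\(\mathcal C\) and reduce the distance to \(z\). The second is
\begin{equation}
 n\,t^{n-1}(1-t)\le 1-t^n\le n(1-t)\qquad\text{for }0\le t\le1\text{ and integers }n\ge1.
 \label{eq:sum}
\end{equation}
It holds because \(1-t^n=(1-t)(1+t+\dots+t^{n-1})\) and each of the \(n\) terms lies between
\(t^{n-1}\) and \(1\). The right inequality, which is Bernoulli's, will give feasibility. The left
one will give the error bound.

\subsection{Feasibility and projection error}
\begin{theorem}[{\citealp[Theorem~1]{findeisen2026}}]\label{thm:main}
Suppose that
\begin{equation}
 m\ge\frac{\max(0,\sqrt{g(z)}-1)}{2\lambda_-},\qquad
 0<\gamma_\ell\le[1+(4k_\ell-2)m\lambda_+]^{-1}\quad\text{for all }\ell.
 \label{eq:scaling}
\end{equation}
Set \(q_\ell=(1-\gamma_\ell)/(1+\gamma_\ell)\) and
\begin{equation}
 E_0=1/\lambda_-,\qquad E_{\ell+1}=q_\ell E_\ell+(1-q_\ell)m/k_\ell .
 \label{eq:certificate}
\end{equation}
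At every depth \(N\ge0\), the iteration~\eqref{eq:filter} satisfies \(g(u^{(N)})\le1\) and
\(\|u^{(N)}-u^\star\|\le\sqrt{E_N}\).
\end{theorem}

\begin{proof}
Use orthonormal coordinates in which \(v=0\) and \(M\) is diagonal, and write
\(\|x\|_M=\sqrt{x^\top Mx}\). Both claims hold at depth zero, because
\(\lambda_-\|u^\star\|^2\le g(u^\star)\le1\). Assume them for \(u=u^{(\ell)}\), write
\(u^+=u^{(\ell+1)}\), and drop the index from \(k_\ell\) and \(\gamma_\ell\). Put
\[
 r=\|u\|_M\le1,\qquad a=1-\gamma,\qquad b=2\gamma m,\qquad c=b\,r^{2k-2}\le b .
\]
Then \eqref{eq:filter} and~\eqref{eq:scaling} give
\[
 u^+=(aI-cM)u+\gamma z,\qquad
 \gamma\|z\|_M\le\gamma+b\lambda_-,\qquad
 (2k-1)\,b\lambda_+\le a .
\]
We use the last inequality only through its two consequences
\begin{equation}
 (2k-1)\,b\lambda_-\le a,\qquad k\,b\lambda_+\le a .
 \label{eq:steps}
\end{equation}

\emph{Feasibility.} By~\eqref{eq:steps}, the diagonal entries of \(aI-cM\) lie in
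\([0,a-c\lambda_-]\). The triangle inequality, the right half of~\eqref{eq:sum}
and~\eqref{eq:steps} now give
\[
 \|u^+\|_M\le(a-c\lambda_-)r+\gamma+b\lambda_-
 =\gamma+ar+b\lambda_-(1-r^{2k-1})
 \le\gamma+ar+a(1-r)=1 .
\]

\emph{Error.} Since \(u^+\in\mathcal C\), inequality~\eqref{eq:angle} shows that subtracting
\(\gamma(z-u^\star)\) from \(u^+-u^\star\) cannot shorten it. The subtraction cancels \(z\), and
we obtain
\begin{align*}
 \|u^+-u^\star\|^2
 &\le\|a(u-u^\star)-cMu\|^2\\
 &=a^2\|u-u^\star\|^2+2ac\,(u^\star-u)^\top Mu+c^2\|Mu\|^2\\
 &\le a^2\|u-u^\star\|^2+ac\,(1-r^2)+ac\,r^2/k .
\end{align*}
The last line uses \(2(u^\star)^\top Mu\le\|u^\star\|_M^2+\|u\|_M^2\le1+r^2\) for the middle term.
For the final term it uses \(\|Mu\|^2\le\lambda_+r^2\) and \(c\lambda_+\le a/k\). These two terms
add up to \((ab/k)\,[\,k\,r^{2k-2}(1-r^2)+r^{2k}\,]\), and the bracket is at most one by the left
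half of~\eqref{eq:sum} with \(t=r^2\). Hence
\begin{equation}
 \|u^+-u^\star\|^2\le a^2\|u-u^\star\|^2+ab/k .
 \label{eq:onestep}
\end{equation}
The right side is at most \(a^2E_\ell+ab/k=(1-\gamma^2)E_{\ell+1}\le E_{\ell+1}\), which completes
the induction.
\end{proof}

The sequence \(E_N\) is that of \citet{findeisen2026}, so the decay rates in their Corollary~2
apply unchanged. Our proof discarded a factor \(1-\gamma^2\) and used only part of the step size
condition. Keeping track of both gives a slightly stronger statement.

\begin{corollary}[Larger steps and a smaller bound]\label{cor:steps}
Let \(m\) be as in~\eqref{eq:scaling}, and require of the step sizes only that
\begin{equation}
 0<\gamma_\ell\le\big[1+2m\max\{k_\ell\lambda_+,\,(2k_\ell-1)\lambda_-\}\big]^{-1}.
 \label{eq:larger}
\end{equation}
Then \(g(u^{(N)})\le1\) and \(\|u^{(N)}-u^\star\|^2\le B_N\le E_N\) for all \(N\ge0\), where
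\[
 B_0=1/\lambda_-,\qquad
 B_{\ell+1}=(1-\gamma_\ell^2)\big[q_\ell B_\ell+(1-q_\ell)m/k_\ell\big].
\]
\end{corollary}

\begin{proof}
For positive step sizes, \eqref{eq:larger} is equivalent to~\eqref{eq:steps}. The proof above
therefore gives feasibility and~\eqref{eq:onestep}. Since \(B_{\ell+1}=a^2B_\ell+ab/k\) and
\(0\le1-\gamma_\ell^2\le1\), both inequalities follow by induction.
\end{proof}

\begin{remark}[Replacing the power]\label{rem:relu}
The proof uses only three properties of the factor \(\varphi=g(u)^{k-1}\) in \(c=b\varphi\). With
\(s=(k-1)(1-r^2)\), they are
\[
 0\le\varphi\le1,\qquad 1-r\varphi\le(2k-1)(1-r),\qquad (1+s)\varphi\le1 .
\]
The choice \(\varphi=\max(0,1-s)\) also has them, because \(1-r\varphi\le1-r+s\),
\(s\le2(k-1)(1-r)\) and \((1+s)(1-s)\le1\). Theorem~\ref{thm:main} and Corollary~\ref{cor:steps}
thus remain true if the power \(g^{k-1}\) in~\eqref{eq:filter} is replaced by the single rectified
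linear unit \(\max\{0,\,1-(k-1)(1-g)\}\). The layer is then no longer polynomial.
\end{remark}

\section{Comparison with the original proof}\label{sec:comparison}
\paragraph{Steps that are removed.}
\citet{findeisen2026} bound the error through the penalized objective
\(J_k(u)=\frac12\|u-z\|^2+(m/k)g(u)^k\). They first establish
\(I\preceq\nabla^2J_k\preceq I/\gamma\) on \(\mathcal C\). The descent lemma along \([u,u^+]\),
strong convexity at \(u\) and the update formula then give an upper bound on
\(J_k(u^+)-J_k(u^\star)\). The optimality of \(u^\star\) and the range of the penalty give a lower
bound, and eliminating the function values yields the recursion. Of these ingredients we keep only
the optimality condition~\eqref{eq:angle}. We never evaluate or differentiate \(J_k\), and the
penalty enters only through the number \(c\) at the current iterate.

\paragraph{The Hessian bound is not used implicitly.}
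At an endpoint of a shortest axis of \(\mathcal C\), the second derivative of \(J_k\) along that
axis equals \(1+(4k-2)m\lambda_+\). The bound \(\nabla^2J_k\preceq I/\gamma\) is therefore false
for every step size above the limit in~\eqref{eq:scaling}. Corollary~\ref{cor:steps} allows such
steps whenever \(m>0\), \(k\ge2\) and \(\lambda_+>\lambda_-\). If moreover
\(\lambda_+\ge2\lambda_-\), the ratio of the two step size limits tends to two as \(k\) grows.
Remark~\ref{rem:relu} shows that the update need not even be differentiable.

\section{Conclusion}
The feasibility and error guarantees of the polynomial safety layer follow from one induction. The
triangle inequality keeps the iterate in the ellipsoid. The obtuse-angle property then reduces the
error to a square that no longer contains the proposal. The two bounds on a geometric sum finish
the two estimates. The smaller certificate and the larger admissible steps come from the same
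lines. We have not tested their effect on a trained controller.

\subsection*{Generative AI use}
This note, including its proofs, was written by an AI model (Claude, Anthropic).

\end{document}
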